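# Screening Curves with Dispatch Lead Times: Optimal Capacity and the Complements of Renewable Energy under Gaussian Forecast Revisions

Claude

*Autonomous unpublished manuscript*

---

Kök, Shang and Yücel (2020) found that renewable energy is a substitute for a fully inflexible source and, under a distributional condition, a complement of a fully flexible one. We study the range between these extremes. A technology is described by its generation cost and by the time at which its output must be committed. Forecast revisions are Gaussian with deterministic covariance, and no ramp limits link the delivery periods. We derive the optimal capacity in closed form on any open set of technologies that are built and whose investment cost is smooth and nondegenerate. Under boundary conditions on this cost, the formula is also the limit of the optimal portfolios for dense finite menus and large base demand, provided that it is nonnegative. Where the formula is positive, it yields an exact test for complementarity. For a technology with an intermediate lead time, the test involves the renewable's share of forecast variance at the commitment time and the growth of that share. Flexibility does not rank the complements. Any pattern of complements and substitutes over finitely many intermediate lead times can arise with the same costs, the same optimal portfolio and the same joint distribution of demand and renewable output.

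---

## 1 Introduction

Support for conventional power plants is often defended or attacked by its effect on wind and solar investment, and the argument usually turns on flexibility. Kök, Shang and Yücel (2020), hereafter KSY, put this argument on a formal footing. They consider one source whose output never changes and one that adjusts instantly. The first is a substitute for renewable energy. The second is a complement if the joint distribution of demand and renewable output satisfies their Assumption 1.

Actual plants need notice ranging from days to minutes, and forecasts improve throughout that window. This raises three questions. What is the optimal portfolio when technologies differ in both generation cost and lead time? Which technologies complement renewable energy? Are the complements the more flexible ones?

We index a technology by its commitment time $t$ and generation cost $c$, and write $\alpha(t,c)$ for its investment cost. A unit of capacity is then a call option on electricity with maturity $t$ and strike $c$. Every technology that is built breaks even, so investment costs act as option prices. They therefore determine the volatility of the forward price, and hence the capacity needed to produce that volatility. Two quantities computed from costs alone are central:
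$$a=\sqrt{2\alpha_t/\alpha_{cc}},\qquad \lambda=\frac{a_t}{a}+\frac12\,a\,a_{cc}. \tag{1}$$

Let $\sigma(t)$ be the volatility of the net demand forecast, whose revisions we take to be Gaussian. Consider an open set of technologies that are built and on which $\alpha$ is smooth with $\alpha_t,\alpha_{cc}>0$. We prove that the optimal capacity density at intermediate lead times is
$$\frac{\lambda\sigma-\sigma'}{a},$$
whatever else is on the menu (Theorem 1). Theorem 2 gives conditions on the primitives under which the formula describes the limit for dense finite menus and large base demand.

Let $\eta$ be the derivative of $\sigma$ with respect to renewable capacity. Where the capacity density is positive, a technology complements renewable energy if $\lambda\eta>\eta'$ and substitutes for it if $\lambda\eta<\eta'$ (Theorem 3 and Corollary 1). The answer thus depends on when uncertainty is resolved, which the distribution of realized demand and output does not reveal. By changing only this timing, we obtain any prescribed pattern of complements and substitutes over finitely many intermediate lead times (Theorem 4).

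Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 contain the results, Section 6 examines the assumptions, and Section 7 concludes. Examples and proofs are in the appendices.

## 2 Literature Review

The classical screening curve gives the optimal mix of fully flexible technologies in closed form. See Crew et al. (1995) for a survey and Holmberg and Ritz (2020) for a continuum of technologies. Chao (2011), Green and Léautier (2015) and Holland et al. (2022) study how renewables change the long-run mix. KSY is closest to our question, and Peng et al. (2024) take it up for renewable, flexible and storage capacity. These papers do not consider a range of dispatch lead times.

A second stream models commitment under improving forecasts. Wang et al. (2012) and Rajagopal et al. (2013) characterize sequential procurement without choosing capacities. Crampes and Renault (2018) study flexibility with two production dates. Willems (2025) describes a model of investment, commitment and production in which flexible firms earn an option premium. Martínez-de-Albéniz and Simchi-Levi (2005) treat capacity as a portfolio of options, and Gardner and Rogers (1999) give screening criteria for construction lead times. Pineda et al. (2016) and Cullen and Reynolds (2017) compute investments under forecast errors and start-up costs, respectively. We know of no earlier closed form for capacity over both generation cost and dispatch lead time.

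Our tools come from mathematical finance. Call prices determine marginal distributions (Breeden and Litzenberger 1978), and $a$ is the local volatility of Dupire (1994); see also Gyöngy (1986). Our dual problem is a martingale transport problem of the kind studied by Tan and Touzi (2013). Its objective is that of Backhoff-Veraguas et al. (2020), who also relate it to local volatility. Proposition 1 adapts the Fokker–Planck formulation of Huesmann and Trevisan (2019). Our contribution is to identify the capacity portfolio with the multiplier of such a problem, to compute it, and to derive the interactions between sources.

## 3 Model

A delivery period is drawn at random from the planning horizon, and all costs are per period. Time runs from $0$ to delivery at $T$. At time $0$ the firm sees forecasts $(\Xi_0,\Theta_0)$ of demand and of output per unit of renewable capacity. Their joint distribution is square-integrable and otherwise arbitrary, so it can carry trend and seasonality. Forecasts then evolve as martingales (Heath and Jackson 1994):
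$$(\Xi_t,\Theta_t)^\top=(\Xi_0,\Theta_0)^\top+\int_0^t\Sigma(u)^{1/2}\,dW_u. \tag{2}$$
Here $W$ is an independent planar Brownian motion, and $\Sigma(t)$ is deterministic, smooth and positive definite. Let $(\mathcal F_t)$ be the augmented filtration generated by $(\Xi_0,\Theta_0,W)$. The realized values are $\Xi=\Xi_T$ and $\Theta=\Theta_T$. The Gaussian autoregression that KSY fit to data has forecasts of this form in discrete time. As in that fit, $\Theta$ is not confined to $[0,1]$.

With renewable capacity $k\ge0$, the net demand forecast is $X_t=\Xi_t-k\Theta_t$, and $X=X_T$. Its volatility is
$$\sigma(t)=\big(\Sigma_{11}(t)-2k\Sigma_{12}(t)+k^2\Sigma_{22}(t)\big)^{1/2},$$
which is strictly convex in $k$. Let $Q_k$ be the quantile function of $X_0$.

Unmet demand costs $r$ per unit, and surplus is discarded at no cost. The *menu* is a compact set $M\subset[0,T]\times[0,r]$ of technologies $(t,c)$, with a continuous investment cost $\alpha\ge0$. A larger $t$ means a more flexible technology. A *portfolio* is a finite nonnegative measure $K$ on $M$. A *dispatch* is a jointly measurable family of utilizations $q(t,c)\in[0,1]$, where $q(t,c)$ is $\mathcal F_t$-measurable. Define
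$$\Pi(k,K)=\int\alpha\,dK+\inf_q E\Big[\int cq\,dK+r\Big(X-\int q\,dK\Big)^+\Big],\qquad V(k)=\inf_K\Pi(k,K).$$
The firm minimizes $\alpha_Rk+V(k)$, where $\alpha_R>0$ is the cost of renewable capacity.

The menu of KSY is $\{(0,0),(T,c_F)\}$, with the generation cost of the inflexible source included in its investment cost. Throughout, subscripts $t$, $c$ and $y$ on deterministic functions denote partial derivatives.

## 4 Optimal Capacity Investments

We first replace dispatch decisions by prices. Let $\mathcal P$ be the set of $\mathcal F_T$-measurable variables $P$ with $0\le P\le r$. For such a spot price, $P_t=E[P\mid\mathcal F_t]$ is the forward price. The operating profit of one unit of technology $(t,c)$ is $C^P(t,c)=E(P_t-c)^+$.

**Lemma 1.** *(i) We have*
$$\Pi(k,K)=\max_{P\in\mathcal P}\Big\{E[PX]+\int(\alpha-C^P)\,dK\Big\},\qquad V(k)=\max_{P\in\mathcal P}\{E[PX]:C^P\le\alpha\text{ on }M\}.$$
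*In particular, $V$ is convex. (ii) If some portfolio attains $V(k)$, the second maximizer is unique and $V'(k)=-E[P\Theta]$.*

Next we pass from prices to their distributions. A *price flow* $x=(\mu,\beta)$ consists of a weakly continuous family of probability measures $\mu_t$ on $[0,r]$ and a Borel function $\beta(t,c)\ge0$. We require $\int_0^T\!\int\beta^2d\mu_t\,dt<\infty$ and
$$\int f\,d\mu_t-\int f\,d\mu_0=\frac12\int_0^t\!\!\int\beta^2f''\,d\mu_u\,du\qquad\text{for all }f\in C^2[0,r]. \tag{3}$$
Set $C^x(t,c)=\int(p-c)^+\mu_t(dp)$ and $\Lambda_k(w)=\int_{1-w}^1Q_k(u)\,du$, and let
$$J_k(x)=\int_0^r\Lambda_k\big(\mu_0((c,r])\big)\,dc+\int_0^T\sigma(t)\int\beta\,d\mu_t\,dt.$$

**Proposition 1.** *For every menu,*
$$\Pi(k,K)=\max_x\Big\{J_k(x)+\int(\alpha-C^x)\,dK\Big\},\qquad V(k)=\max_x\{J_k(x):C^x\le\alpha\text{ on }M\}.$$

The objective $J_k$ is an integral of local terms. This allows us to find the capacity of one class of technologies without solving for the others.

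A nonempty set $U\subset M$ is *regular* if it is relatively open in $[0,T]\times(0,r)$ and $\alpha$ is smooth on $U$ with $\alpha_t>0$ and $\alpha_{cc}>0$. If $U$ meets $\{t=0\}$, we also require that $-1<\alpha_c(0,c)<0$ there and that $Q_k(u)$ be smooth in $(k,u)$ for $0<u<1$. The set $U$ is *built* by $K$ if it lies in the support of $K$.

On a regular set, define $a$ and $\lambda$ by (1), and put $L(c)=Q_k(1+\alpha_c(0,c))$. Define the signed measure
$$\kappa_k=\frac{\lambda\sigma-\sigma'}{a}\,dt\,dc\;+\;\frac{\sigma(T)}{a(T,c)}\,\delta_T(dt)\,dc\;+\;\Big(L'(c)-\frac{\sigma(0)}{a(0,c)}\Big)\delta_0(dt)\,dc. \tag{4}$$

**Theorem 1.** *If $K$ attains $V(k)$ and builds a regular set $U$, then $K=\kappa_k$ on $U$.*

The term $L'$ is the classical screening curve applied to the initial forecast. The other terms allocate capacity across lead times. The ratio $\sigma/a$ is the depth of the market, that is, the forecast revision that moves the forward price by one dollar. At delivery, fully flexible capacity supplies all of this depth.

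Like the triple-sourcing results of KSY, Theorem 1 assumes that certain technologies are built. The next result has conditions on the primitives only.

**Assumption A.** *(i) The cost $\alpha$ is continuous on $M=[0,T]\times[0,r]$, and $U=[0,T]\times(0,r)$ is regular. (ii) For some $b$ and all $t$, we have $\alpha(t,0)=b$, $\alpha(t,r)=0$, $\alpha_c(t,0+)=-1$ and $\alpha_c(t,r-)=0$. (iii) There is a smooth $G$ with $G_{cc}=1/a$ such that $a$, $G$ and $G_t$ extend continuously to $M$. The function $L$ is integrable for every $k$.*

Part (ii) says that each $\alpha(t,\cdot)$ lists the call prices of a distribution on $(0,r)$ with mean $b$. Part (iii) controls boundary terms. Define
$$\bar V(k)=\int_0^r\Lambda_k(-\alpha_c(0,c))\,dc+\int_0^T\!\!\int_0^r\sigma(t)\sqrt{2\alpha_t\alpha_{cc}}\;dc\,dt. \tag{5}$$

**Theorem 2.** *Let Assumption A hold, and suppose that $k^*$ minimizes $\alpha_Rk+\bar V(k)$. Let $M_1\subset M_2\subset\cdots$ be finite subsets of $[0,T]\times[0,r)$ that contain $(0,0)$ and have dense union. Let $(k_j,K_j)$ be optimal for menu $M_j$ and demand $\Xi+j$. The following are equivalent:*

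*(a) The measure $\kappa_{k^*}$ is nonnegative.*

*(b) The optimal total cost minus $bj$ converges to $\alpha_Rk^*+\bar V(k^*)$.*

*In that case $k_j\to k^*$, and $\int\varphi\,dK_j\to\int\varphi\,d\kappa_{k^*}$ for every $\varphi\in C_c^\infty(U)$.*

The added base demand makes negative net demand negligible. The double integral in (5) is the cost of forecast error once both investment and dispatch have adapted to it. Appendix A gives examples that satisfy the hypotheses of each theorem.

## 5 Interaction Between Renewable and Conventional Sources

Let $\eta=\partial\sigma/\partial k$, and define the renewable's *share of forecast variance* by
$$s(t)=\frac{k\eta(t)}{\sigma(t)}=\frac{k^2\Sigma_{22}(t)-k\Sigma_{12}(t)}{\sigma(t)^2}.$$
Write $\dot\kappa=\partial\kappa_k/\partial k$. For $k>0$ and $0<t<T$, its density is
$$\frac{\lambda\eta-\eta'}{a}=\frac1k\Big(s\cdot\frac{\lambda\sigma-\sigma'}{a}-s'\cdot\frac{\sigma}{a}\Big). \tag{6}$$

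A *cost change* on a compact set $N\subset U$ is a family $\alpha^\varepsilon=\alpha+\varphi_\varepsilon$, where $\varphi_\varepsilon$ is smooth in $(\varepsilon,t,c)$, is supported in $N$, and has $\varphi_0=0$. Its *subsidy rate* is $\psi=-\partial_\varepsilon\varphi_\varepsilon|_{\varepsilon=0}$.

**Theorem 3.** *Let $(k^*,K)$ be optimal with $k^*>0$, and let $K$ build a regular set $U$. Consider a cost change on a compact set $N\subset U$ on which the densities in (4) are positive. Let $S=\int\psi\,d\dot\kappa$, evaluated at $k^*$, and suppose that $S\ne0$.*

*(i) The optimum $k^*$ is unique. For all small $\varepsilon>0$, every optimal renewable investment under $\alpha^\varepsilon$ exceeds $k^*$ if $S>0$ and is less than $k^*$ if $S<0$.*

*(ii) Fix such an $\varepsilon$ and an increasing sequence of finite submenus with dense union in $M$. On all but finitely many of them, the cost change moves renewable investment strictly in the same direction.*

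The same sign rule orders the limits in Theorem 2 for small $\varepsilon$, provided that $k^*>0$ and that its hypotheses and condition (a) hold for both $\alpha$ and $\alpha^\varepsilon$.

We call a technology a *complement* of renewable energy if it has a neighborhood with the following property. Every smooth subsidy $\varepsilon\psi$ supported there, with $\psi\ge0$ and $\psi\ne0$, strictly raises renewable investment for all small $\varepsilon>0$. A *substitute* is defined in the same way, with a strict decrease.

**Corollary 1.** *Let $(k^*,K)$ and $U$ be as in Theorem 3, and let $(t,c)\in U$ satisfy $\lambda\sigma>\sigma'$.*

*(i) For $0<t<T$, the technology is a complement if $\lambda\eta>\eta'$ and a substitute if $\lambda\eta<\eta'$.*

*(ii) For $0<t<T$, it is a complement whenever $s(t)>0$ and $s'(t)\le0$.*

*(iii) For $t=T$, a small subsidy concentrated on sufficiently short lead times, with generation costs near $c$, raises renewable investment if $k^*\Sigma_{22}(T)>\Sigma_{12}(T)$. It lowers that investment under the reverse strict inequality.*

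Equation (6) separates two effects. When $s>0$, more renewable capacity enlarges forecast revisions and so calls for more capacity. When $s'>0$, it also shifts uncertainty toward later times, which favors technologies that can wait longer. The second effect acts only on intermediate lead times, so it is absent from a model with only the two extremes.

For example, let demand and wind be independent mean-reverting processes with rates $\omega_\xi$ and $\omega_\theta$. Then $s'=2(\omega_\theta-\omega_\xi)s(1-s)$. If wind is at least as persistent as demand, every technology covered by part (i) is a complement. Otherwise, those with $\lambda-\sigma'/\sigma<2(\omega_\theta-\omega_\xi)(1-s)$ are substitutes.

One might still expect a flexibility threshold that separates substitutes from complements. In general there is none.

**Theorem 4.** *There are costs $(\alpha,\alpha_R)$ on $M=[0,T]\times[0,r]$, investments $(k^*,K)$, and a distribution of $(\Xi,\Theta)$ with independent normal components, with the following property. Choose any times $0<t_1<\dots<t_\ell<T$, and label each one "complement" or "substitute." Then some forecast process (2) has this terminal distribution, makes $(k^*,K)$ optimal, and gives every technology $(t_i,c)$ with $0<c<r$ the label of $t_i$.*

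Independent normal components satisfy the log-concavity and likelihood ratio conditions in Assumption 1 of KSY. Those conditions therefore do not determine the interaction at intermediate lead times, even when all costs and capacities are known. By Theorem 3(ii), the same patterns of subsidy effects occur on sufficiently dense finite menus.

## 6 Discussion of Modeling Assumptions

### 6.1 Three Sources

The two effects in (6) also appear without a continuum of technologies. Give the flexible source of KSY a positive lead time, so that $M=\{(0,0),(\tau,c)\}$ with $0<\tau<T$ and $0<c<r$. Let $v_1^2=\operatorname{Var}X_\tau$, $v_2^2=\int_\tau^T\sigma^2dt$ and $s_i=k\,\partial_k\log v_i$.

**Proposition 2.** *Suppose that $(\Xi_0,\Theta_0)$ is normal and that all three optimal capacities are positive. Let $k_F$ be the optimal capacity of $(\tau,c)$ given $k$. Then, at $k^*$,*
$$k\,\partial_kk_F=s_1k_F-(s_2-s_1)\Delta,$$
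*where $\Delta>0$ depends only on $v_1$, $v_2$ and the costs. A small subsidy for this source raises renewable investment if the right side is positive and lowers it if the right side is negative.*

Thus a flexible source with any positive lead time is a substitute for a renewable whose uncertainty is resolved sufficiently late.

### 6.2 Carbon Tax

In the setting of Theorem 3, let a tax $\varepsilon$ apply to a smooth emission intensity $e\ge0$, $e\ne0$, supported in $N$. The tax moves technology $(t,c)$ to $(t,c+\varepsilon e)$, so $\alpha^\varepsilon(t,c+\varepsilon e)=\alpha(t,c)$ and $\psi=e\alpha_c$. Since $-\alpha_c=\Pr(P_t>c)$ is the utilization rate, a small tax raises renewable investment if $\int e\Pr(P_t>c)\,d\dot\kappa<0$ and lowers it if this integral is positive. In particular, it lowers renewable investment if all taxed technologies satisfy Corollary 1(ii).

### 6.3 Forecasts and Flexibility

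The closed form requires deterministic forecast volatility. Suppose instead that the volatility of $X_t$ is adapted and bounded by $\sigma(t)$. Lemma 1(i) and Lemma 2(i) in Appendix B then hold with the same proofs, so no portfolio costs more than it does under (2). Our optimal portfolio therefore minimizes the worst-case cost over this class.

We model flexibility by lead time alone. Ramp limits, start-up costs and storage link delivery periods, and our results do not cover them. We also do not determine which technologies are built when (4) has a negative part.

## 7 Conclusion

Under Gaussian forecast revisions, the screening curve extends in closed form to regular classes of built technologies that differ in both generation cost and lead time. At intermediate lead times, one index $\lambda$, computed from investment costs, governs both investment and complementarity. The capacity density has the sign of $\lambda\sigma-\sigma'$, and where it is positive, the effect of a subsidy on renewable investment has the sign of $\lambda\eta-\eta'$. To predict that effect, a policymaker needs the covariance of forecast revisions at each lead time. Data on realized demand and output are not sufficient.

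## Appendix A Examples

In both examples $(\Xi_0,\Theta_0)$ is nondegenerate normal. We write $dX_t=\sigma\,dB_t$, where $B$ is a Brownian motion.

**Example 1 (every technology is built).** Fix $k$, and let $K=(\sigma^2dt+\delta_0+\delta_T)\,dc$ on $[0,T]\times[0,r]$. We construct a cost $\alpha$ for which $K$ is optimal, using the Cole–Hopf transformation. Put
$$h(y)=\min(y^+,r),\qquad w(t,y)=E\exp\Big(-\int_0^{y+X-X_t}h(z)\,dz\Big),\qquad f=-w_y/w.$$
Then $f_t+\frac12\sigma^2f_{yy}-\sigma^2ff_y=0$ and $f(T,\cdot)=h$.

The function $w(t,\cdot)$ is a Gaussian convolution of a log-concave function, so $f_y\ge0$. Under the measure tilted by the exponential above, $f$ is the mean of $h$, and $f_y$ is the mean of $h'$ minus the variance of $h$. Hence $f_y\le1$, and $f(t,\cdot)$ has limits $0$ and $r$. The strong maximum principle gives $f_y>0$ for $t<T$.

Define $Y$ by $Y_0+f(0,Y_0)=X_0$ and $dY_t=dX_t-\sigma^2f(t,Y_t)\,dt$. By Itô's formula, $P_t=f(t,Y_t)$ is a bounded martingale. Set $P=P_T$ and $\alpha=C^P$.

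The dispatch $q=1\{P_t>c\}$ leaves the imbalance $Y_T-h(Y_T)$. This is positive only if $P=r$ and negative only if $P=0$, so the penalty equals $P$ times the imbalance. The total cost is therefore $E[PX]+\int(\alpha-C^P)\,dK=E[PX]$. By Lemma 1, $K$ and $P$ are optimal.

The process $Y$ is the Doob transform by $w$ of a Gaussian martingale. Its density at time $t$ is $w(t,\cdot)$ times a Gaussian convolution of $p_0/w(0,\cdot)$, where $p_0$ is the smooth positive density of $Y_0$. This density and $f$ are smooth for $t<T$, and also up to $t=T$ for $0<y<r$. Hence the density $\alpha_{cc}$ of $P_t$ is smooth and positive on $[0,T]\times(0,r)$. The same holds for $\alpha_t=\frac12\sigma^2f_y^2\alpha_{cc}$, where $f_y$ is evaluated at the point with $f(t,y)=c$. The set $[0,T]\times(0,r)$ is therefore regular and built, with $a=\sigma f_y\le\sigma$.

**Example 2 (Assumption A).** Let $\Phi$ be the standard normal distribution function and let $\gamma(t)>0$ be smooth. Let $dZ_t=\gamma\,dB_t+\frac12\gamma^2Z_t\,dt$, where $Z_0$ is independent of $B$ and normal with standard deviation $\nu>0$. Then $r\Phi(Z_t)$ is a martingale. Set $\alpha(t,c)=E(r\Phi(Z_t)-c)^+$.

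With $I(c)=r\Phi'(\Phi^{-1}(c/r))$, we have $II''=-1$, and so
$$a=\gamma I,\qquad G=-I/\gamma,\qquad \lambda=\gamma'/\gamma-\gamma^2/2.$$
The function $L$ is affine in $\Phi^{-1}(c/r)$, so Assumption A holds. The measure $\kappa_k$ is nonnegative exactly when
$$\gamma'/\gamma-\gamma^2/2\ge\sigma'/\sigma\ \text{ on }[0,T]\qquad\text{and}\qquad \sqrt{\operatorname{Var}X_0}\ge\nu\,\sigma(0)/\gamma(0).$$
For any $\sigma$, both inequalities are strict if $\gamma^2=\sigma^2/(1+2\int_t^T\sigma^2du)$ and $\nu$ is small. They then persist under small changes in $k$, and nonnegativity persists under small compactly supported cost changes.

## Appendix B Proofs

Besides standard stochastic calculus, we use two published results.

*Minimax theorem (Fan 1953).* Let $A$ be compact and convex, and let $A'$ be convex. If a real function on $A\times A'$ is concave and upper semicontinuous on $A$ and convex on $A'$, then the supremum over $A$ and the infimum over $A'$ commute.

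*Superposition principle (Trevisan 2016, Theorem 2.5).* For every price flow, some continuous process with marginals $\mu_t$ solves the martingale problem for $\frac12\beta^2\partial_{cc}$. This process is a martingale with values in $[0,r]$ and quadratic variation $\int\beta^2dt$.

**Proof of Lemma 1.** (i) The set $\mathcal P$ is convex and weakly compact in $L^2$, and $E[rY^+]=\max_PE[PY]$ for $Y\in L^2$. By the minimax theorem,
$$\Pi(k,K)=\max_P\Big\{E[PX]+\int\alpha\,dK+\inf_q\int E[(c-P_t)q(t,c)]\,dK\Big\}.$$
The infimum is attained at $q=1\{P_t>c\}$, which gives the first formula. The map $P\mapsto\int C^PdK$ is convex and norm continuous, hence weakly lower semicontinuous. We may therefore apply the minimax theorem again, now over $K$. The infimum of $\int(\alpha-C^P)\,dK$ is $0$ if $C^P\le\alpha$ on $M$ and $-\infty$ otherwise. This gives the second formula.

(ii) Part (i) holds with any $Y\in L^2$ in place of $X$. Write $F(Y)$ for the resulting value. Fix $t<T$ and $A\in\mathcal F_t$. Choose a bounded deterministic function $g$ with values in $\mathbb R^2$ that vanishes before $t$ and satisfies $\int_t^T(1,-k)\Sigma^{1/2}g\,du=1$.

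The adapted shift $W\mapsto W+z1_A\int_0^\cdot g\,du$ changes $X$ to $X+z1_A$ and maps dispatches to dispatches. By Girsanov's theorem, the shifted law has density
$$\rho_z=\exp\Big(z1_A\int g\cdot dW-\tfrac12z^21_A\int|g|^2du\Big).$$
A direct computation gives $\|\rho_z+\rho_{-z}-2\|_2=O(z^2)$.

Let $K$ be optimal, and let $Z$ be the realized generation and penalty cost of any dispatch. Using the shifted dispatch gives $F(X+z1_A)\le\int\alpha\,dK+E[\rho_zZ]$. Since $0\le Z\le rK(M)+r|X|$, we can pass to the limit along a minimizing sequence of dispatches and obtain
$$F(X+z1_A)+F(X-z1_A)-2F(X)\le O(z^2).$$
If $P$ and $P'$ are both maximizers, the left side is at least $zE[(P-P')1_A]$. Taking both signs of $z$ shows that $P_t=P'_t$ for every $t<T$. Martingales in this filtration are continuous, so $P=P'$. Finally, $V$ is a maximum of affine functions of $k$ over a compact set, and the maximizer is unique. Danskin's theorem gives the derivative. ∎

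**Lemma 2.** *(i) For each $P\in\mathcal P$ there is a flow $x$ whose marginals are the laws of $P_t$ and which satisfies $J_k(x)\ge E[PX]$. This remains true if $\mathcal F_0$ is enlarged by an independent random variable. (ii) For each flow $x$ there is $P\in\mathcal P$ with $C^P\le C^x$ and $E[PX]=J_k(x)$.*

**Proof.** (i) Write $P_t=P_0+\int_0^th_u\cdot dW_u$. Let $\beta^2(t,P_t)$ be the conditional expectation of $|h_t|^2$ given $(t,P_t)$ under $dt\otimes\Pr$. Itô's formula gives (3). Moreover,
$$E[PX]\le E[P_0X_0]+E\int_0^T\sigma|h_t|\,dt. \tag{B.1}$$
The first term equals $\int_0^rE[X_01\{P_0>c\}]\,dc$, which is at most the first term of $J_k(x)$. By Jensen's inequality, the second term is at most the second term of $J_k(x)$.

(ii) Let $\tilde P$ be given by the superposition principle. Add independent Brownian motions $B'$ and $B^\perp$, and set
$$dB=1_{\{\beta>0\}}\beta^{-1}d\tilde P+1_{\{\beta=0\}}dB'.$$
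Then $B$ is a Brownian motion and $d\tilde P=\beta\,dB$. Using independent randomization at time $0$, construct $(\Xi_0,\Theta_0)$ with its given law so that $X_0$ and $\tilde P_0$ are comonotone.

Let $e=\Sigma^{1/2}(1,-k)^\top/\sigma$, let $e^\perp$ be its rotation by a right angle, and set $dW=e\,dB+e^\perp dB^\perp$. This gives a copy of the forecast process with $dX_t=\sigma\,dB_t$, so $E[\tilde P_TX]=J_k(x)$. Put $P=E[\tilde P_T\mid\mathcal F_T]$, which is a function of $(\Xi_0,\Theta_0,W)$. Then $E[PX]=J_k(x)$ and $P_t=E[\tilde P_t\mid\mathcal F_t]$. Jensen's inequality gives $C^P\le C^x$. ∎

**Proof of Proposition 1.** Combine Lemma 1(i) with Lemma 2. ∎

We now identify a flow with its marginals and the measures $m=\mu_t(dc)\,dt$ and $n=\beta^2m$. In these coordinates, flows form a convex set and $C^x$ is linear. The second term of $J_k$ is $\int\sigma\sqrt{dm\,dn}$ and $\Lambda_k$ is concave, so $J_k$ is concave in $x$. It is convex in $k$, because $\sigma$ is convex in $k$ and
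$$\Lambda_k(w)=\max\{E[YX_0]:0\le Y\le1,\ EY=w\}.$$

For $g\in C_c^\infty([0,T]\times(0,r))$, every flow satisfies
$$\int g\,dm=\iint g_{cc}C^x\,dc\,dt,\qquad \frac12\int g\,dn=\Big[\int gC^x\,dc\Big]_{t=0}^{t=T}-\iint g_tC^x\,dc\,dt. \tag{B.2}$$
The first identity holds because $\mu_t$ is the second derivative of $C^x(t,\cdot)$. For a product $g=g_1(t)g_2(c)$, the second follows from (3) with $f(p)=\int(p-c)^+g_2(c)\,dc$. It extends to general $g$ by density.

**Lemma 3.** *Suppose that $C^x=\alpha$ on a regular set $U$. Let $\varphi$ be smooth, supported in a fixed compact subset of $U$, and small in $C^2$. Then there is a flow $x[\varphi]$, affine in $\varphi$, with call prices $C^x+\varphi$. The difference $D_k(\varphi)=J_k(x[\varphi])-J_k(x)$ is smooth in $k$ and in any smooth parameter of $\varphi$, and*
$$\frac{d}{d\varepsilon}D_k(\varepsilon\varphi)\Big|_{\varepsilon=0}=\int\varphi\,d\kappa_k.$$

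**Proof.** On $U$ we have $\mu_t=\alpha_{cc}\,dc$ and, by (B.2), $n=2\alpha_t\,dt\,dc$. Add $\varphi_{cc}\,dc$ to $\mu_t$ and $2\varphi_t\,dt\,dc$ to $n$. This preserves positivity, the mass and mean of $\mu_t$, and equation (3). It adds $\varphi$ to the call prices. Hence
$$D_k(\varphi)=\int\big[\Lambda_k(-\alpha_c-\varphi_c)-\Lambda_k(-\alpha_c)\big]_{t=0}\,dc+\iint\sigma\Big[\sqrt{2(\alpha+\varphi)_t(\alpha+\varphi)_{cc}}-\sqrt{2\alpha_t\alpha_{cc}}\Big]dc\,dt,$$
with both integrals taken over the support of $\varphi$. This expression is smooth, and its first variation is
$$-\int L\,\varphi_c(0,c)\,dc+\iint\sigma\Big(\frac{\varphi_t}{a}+\frac a2\,\varphi_{cc}\Big)dc\,dt.$$
Integrate by parts and use $-(\sigma/a)_t+\frac12\sigma a_{cc}=(\lambda\sigma-\sigma')/a$. ∎

**Proof of Theorem 1.** Let $x$ attain $V(k)$ in Proposition 1. Then
$$J_k(x)=\Pi(k,K)\ge J_k(x)+\int(\alpha-C^x)\,dK.$$
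The integrand is continuous and nonnegative, so $C^x=\alpha$ on the support of $K$. Proposition 1 now gives
$$J_k(y)-J_k(x)\le\int(C^y-C^x)\,dK\qquad\text{for every flow }y. \tag{B.3}$$
For $\varphi\in C_c^\infty(U)$, take $y=x[\varepsilon\varphi]$. Then $D_k(\varepsilon\varphi)\le\varepsilon\int\varphi\,dK$ for small $\varepsilon$ of either sign. By Lemma 3, $\int\varphi\,dK=\int\varphi\,d\kappa_k$. ∎

**Proof of Theorem 2.** By Assumption A(ii), $\mu_t=\alpha_{cc}\,dc$ and $\beta=a$ define a flow $x$ with $C^x=\alpha$ and $J_k(x)=\bar V(k)$. Let $V_j$ be the value for menu $M_j$ and demand $\Xi+j$. Adding $j$ to demand adds $bj$ to $J_k$ for every flow with mean $b$. By Proposition 1,
$$V_j(k)-bj\ge\bar V(k)\qquad\text{for all }k. \tag{B.4}$$

*Step 1. Under (a), if $EP=b$ and $C^P\le\alpha$, then $E[PX]\le\bar V(k^*)$ at $k=k^*$.*

Each $P_t$ is dominated by $\mu_t$ in convex order. We have
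$$(r-c)\Pr(P=r)\le\alpha(T,c)=o(r-c),\qquad c\Pr(P=0)\le\alpha(T,c)+c-b=o(c),$$
as $c\to r$ and $c\to0$, respectively. Hence $0<P<r$ almost surely, and the martingale $P_t$ stays in $(0,r)$.

Let $H=\sigma G$, let $\Psi$ be a primitive of $L$, and let $\Psi^*$ be its convex conjugate. In (B.1), use the inequalities
$$P_0X_0\le\Psi(P_0)+\Psi^*(X_0),\qquad \sigma|h_t|\le\tfrac12H_{cc}(t,P_t)|h_t|^2+\tfrac12\sigma a(t,P_t).$$
Apply Itô's formula to $H(t,P_t)$, stopped on leaving a compact subinterval of $(0,r)$. Since $H$ and $H_t$ are bounded, the stopping can be removed by bounded and monotone convergence. We obtain
$$E[PX]\le E\Psi^*(X_0)+E[\Psi(P_0)-H(0,P_0)]+EH(T,P_T)+\int_0^TE\big[(\tfrac12\sigma a-H_t)(t,P_t)\big]dt. \tag{B.5}$$
The three functions of the price on the right are continuous on $[0,r]$. Their second derivatives are the three densities in (4), so they are convex by (a). The right side therefore does not decrease when the law of each $P_t$ is replaced by $\mu_t$.

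Now apply the same computation to the process $\tilde P$ constructed for $x$ in Lemma 2(ii). Its marginals are $\mu_t$. Every inequality leading to (B.5) is an equality, because $d\tilde P=a\,dB$ and $X_0=L(\tilde P_0)$. After the replacement, the right side of (B.5) thus equals $E[\tilde P_TX]=\bar V(k^*)$.

*Step 2. (a) implies (b).* Let $P^j$ be an optimal price for $V_j(k^*)$. Since $(0,0)\in M_j$, we have $EP^j\le b$. Also,
$$V_j(k^*)-bj=E[P^jX]-j(b-EP^j).$$
By (B.4), $EP^j\to b$. Every weak limit point $P$ satisfies $EP=b$ and $C^P\le\alpha$ on $\bigcup_jM_j$, hence on $M$ by continuity. Step 1 gives $\limsup_j\,(V_j(k^*)-bj)\le\bar V(k^*)$. Together with (B.4), this proves (b).

*Step 3. (b) implies convergence and (a).* By (B.4) and (b), $\alpha_Rk_j+\bar V(k_j)$ tends to its minimum and $V_j(k_j)-bj-\bar V(k_j)\to0$. Since $\bar V$ is strictly convex, $k_j\to k^*$. Proposition 1, applied to $x[\varepsilon\varphi]$, gives
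$$V_j(k_j)-bj-\bar V(k_j)\ge D_{k_j}(\varepsilon\varphi)-\varepsilon\int\varphi\,dK_j.$$
Let $j\to\infty$, divide by $\varepsilon$, and let $\varepsilon\to0$ from each side. This yields $\int\varphi\,dK_j\to\int\varphi\,d\kappa_{k^*}$. Each $K_j$ is nonnegative, so (a) follows. ∎

**Proof of Theorem 3.** Let $x$ be an optimal flow at $k^*$. Put $x^\varepsilon=x[\varphi_\varepsilon]$ and $J=J_{k^*}$. Let $a^\varepsilon$, $L^\varepsilon$ and $\kappa^\varepsilon$ be computed from $\alpha^\varepsilon$ at $k^*$, and set
$$K^\varepsilon=K+\kappa^\varepsilon-\kappa^0.$$
For small $\varepsilon$, Theorem 1 and the positivity on $N$ show that $K^\varepsilon$ is nonnegative. The flow $x^\varepsilon$ is feasible for $\alpha^\varepsilon$, and its call prices equal $\alpha^\varepsilon$ on the support of $K^\varepsilon$. We first show that $K^\varepsilon$ is optimal for $\alpha^\varepsilon$ at $k^*$.

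*Step 1. Comparison with flows that have densities.* Let $y$ be a flow with absolutely continuous marginals. Put $d=y-x^\varepsilon$ and $\Gamma=C^y-C^{x^\varepsilon}$. For small $u>0$,
$$x+ud=uy+(1-u)\,x\big[-\tfrac{u}{1-u}\varphi_\varepsilon\big]$$
is a flow. Write $R_u(z)=[J(z+ud)-J(z)]/u$. Concavity gives $J(y)-J(x^\varepsilon)\le R_u(x^\varepsilon)$, and (B.3) gives $R_u(x)\le\int\Gamma\,dK$.

The flows $x$ and $x^\varepsilon$ agree outside $N$, so only $N$ contributes to $R_u(x^\varepsilon)-R_u(x)$. On $N$ their densities are bounded away from zero, and their initial tail probabilities lie in a compact subset of $(0,1)$. The $m$- and $n$-components of $d$ have integrable densities, which we denote by $d^m$ and $d^n$. Difference quotients of concave functions are monotone. By monotone convergence, as $u\downarrow0$,
$$R_u(x^\varepsilon)-R_u(x)\to\iint\frac\sigma2\Big[(a^\varepsilon-a)\,d^m+\Big(\frac1{a^\varepsilon}-\frac1a\Big)d^n\Big]dc\,dt-\int(L^\varepsilon-L)\,\Gamma_c(0,c)\,dc.$$
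The coefficients are smooth and supported in $N$. By (B.2) and integration by parts, the limit equals $\int\Gamma\,d(\kappa^\varepsilon-\kappa^0)$. Hence $J(y)-J(x^\varepsilon)\le\int\Gamma\,dK^\varepsilon$, that is,
$$J(y)+\int(\alpha^\varepsilon-C^y)\,dK^\varepsilon\le J(x^\varepsilon). \tag{B.6}$$

*Step 2. Comparison with all prices.* Let $P\in\mathcal P$. Let $Y$ be uniform on $[0,r]$, independent of everything else, and revealed at time $0$. For $0<\delta<1$, the martingale $(1-\delta)P_t+\delta Y$ has absolutely continuous marginals and lies within $\delta r$ of $P_t$. Apply Lemma 2(i) and (B.6) to it, and let $\delta\to0$. This gives
$$E[PX]+\int(\alpha^\varepsilon-C^P)\,dK^\varepsilon\le J(x^\varepsilon).$$
By Lemma 1(i), the cost of $K^\varepsilon$ is at most $J(x^\varepsilon)$. By Proposition 1, $J(x^\varepsilon)\le V^\varepsilon(k^*)$, where $V^\varepsilon$ is the value under $\alpha^\varepsilon$. So $K^\varepsilon$ is optimal at $k^*$, and Lemma 1(ii) shows that $V^\varepsilon$ is differentiable there.

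*Step 3. Proof of (i).* The strictly convex function $k\mapsto J_k(x)$ lies below $V$ and touches it at $k^*$. It is therefore differentiable there, with derivative $V'(k^*)=-\alpha_R$. This proves that $k^*$ is unique. Similarly, $J_k(x)+D_k(\varphi_\varepsilon)$ lies below $V^\varepsilon$ and touches it at $k^*$. By Lemma 3,
$$\alpha_R+(V^\varepsilon)'(k^*)=\partial_kD_k(\varphi_\varepsilon)\big|_{k=k^*}=-\varepsilon S+O(\varepsilon^2).$$
Since $V^\varepsilon$ is convex, (i) follows.

*Step 4. Proof of (ii).* For each $k$, the values for the finite submenus decrease to $V(k)$, because weak limit points of their optimal prices are feasible for $M$. By convexity, the convergence is locally uniform. Optimal renewable investments are bounded by $rE[\Xi^+]/\alpha_R$, so their limit points are optimal for $M$. The same holds under $\alpha^\varepsilon$. By (i), the compact set of optimal investments under $\alpha^\varepsilon$ lies strictly on one side of $k^*$. This proves (ii). ∎

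**Proof of the remark after Theorem 3.** Under $\alpha^\varepsilon$, the function (5) becomes $\bar V(k)+D_k(\varphi_\varepsilon)$. The argument of Step 3 therefore applies once $\bar V$ is differentiable. For $w,w'\in(0,1)$, the difference $\Lambda_k(w)-\Lambda_k(w')$ is smooth in $k$. The Lipschitz constant of $k\mapsto\Lambda_k(w')$ is at most $\|\Theta_0\|_2\sqrt{w'}$. Letting $w'\to0$ shows that the convex function $k\mapsto\Lambda_k(w)$ has no kinks. Dominated convergence gives the same for $\bar V$. ∎

**Proof of Corollary 1.** Part (i) follows from Theorem 3 and the continuity of (6). Part (ii) follows from the right side of (6). For (iii), take $\psi(t,c')=g(c')\chi((T-t)/\delta)$. Here $g\ge0$ is smooth, nonzero and supported near $c$, and $\chi\ge0$ is smooth with compact support and $\chi(0)=1$. Then
$$S=\eta(T)\int \frac{g(c')}{a(T,c')}\,dc'+O(\delta),$$
and $\eta(T)$ has the sign of $k^*\Sigma_{22}(T)-\Sigma_{12}(T)$. ∎

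**Proof of Theorem 4.** Let $\Xi_0$ and $\Theta_0$ be independent nondegenerate normal variables. Let $\Sigma=\operatorname{diag}(\frac12-\zeta,\frac12+\zeta)$, where $\zeta$ is smooth and $|\zeta|<\frac12$. At $k=1$ we have $\sigma\equiv1$ and $s=\frac12+\zeta$.

Take $K$, $\alpha$ and $P$ from Example 1 at $k=1$. The law of $(X_t)$ does not depend on $\zeta$, so neither do $K$, $\alpha$ and $\bar a(t)=Ea(t,P_t)$. Since $d\langle X,\Theta\rangle=-s\,dt$, Lemma 1(ii) gives
$$-V'(1)=E[P_0\Theta_0]-\int_0^T\big(\tfrac12+\zeta\big)\bar a\,dt.$$
Increase $E\Theta_0$ and $E\Xi_0$ equally until $\alpha_R:=E[P_0\Theta_0]-\frac12\int\bar a\,dt$ is positive. Now suppose that
$$\int\zeta\,dt=\int\zeta\bar a\,dt=0. \tag{B.7}$$
Then the law of $(\Xi,\Theta)$ does not depend on $\zeta$, and $(1,K)$ is optimal. If $\zeta(t_i)=0$, the density (6) at $(t_i,c)$ equals $\frac12-\zeta'(t_i)/a(t_i,c)$. Since $0<a\le1$, it is positive if $\zeta'(t_i)=0$ and negative if $\zeta'(t_i)=1$.

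It remains to construct $\zeta$. Let $\chi$ be smooth with compact support and $\chi(0)=1$. Start with the sum of $(t-t_i)\chi((t-t_i)/\delta)$ over the times labeled "substitute." For small $\delta$, this sum has the required values and slopes, and its supremum norm is $O(\delta)$.

Smooth functions that vanish near every $t_i$ are dense in $L^1$. On these functions, the map $\zeta\mapsto(\int\zeta\,dt,\int\zeta\bar a\,dt)$ therefore has the same finite-dimensional range as on $L^1$. A fixed linear right inverse supplies a correction of size $O(\delta)$ that vanishes near every $t_i$ and restores (B.7). For small $\delta$ we have $|\zeta|<\frac12$, and Corollary 1(i) completes the proof. ∎

**Proof of Proposition 2.** Let $k_I$ be the capacity of $(0,0)$, and let $\alpha_I$ and $\alpha_F$ be the two investment costs. Write $X_\tau=EX+v_1Z$ with $Z$ standard normal. Put
$$z=\Phi^{-1}(c/r),\qquad y_-=k_I-EX+v_2z,\qquad y_+=y_-+k_F.$$
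At time $\tau$ the firm solves a capacitated newsvendor problem. The flexible source is off when $v_1Z<y_-$ and at capacity when $v_1Z>y_+$. Between these thresholds the marginal value of energy is $c$. The first-order conditions for the two capacities are therefore
$$E\Big[r\Phi\Big(z+\frac{v_1Z-y_+}{v_2}\Big)-c\Big]^+=\alpha_F,\qquad E\Big[c-r\Phi\Big(z+\frac{v_1Z-y_-}{v_2}\Big)\Big]^+=\alpha_F+c-\alpha_I.$$
These determine $y_\pm$ smoothly from $v_1$, $v_2$ and the costs.

Let $E_\pm$ denote the mean over the event $\{\pm(v_1Z-y_\pm)>0\}$, weighted by $\Phi'(z+(v_1Z-y_\pm)/v_2)$. Implicit differentiation gives
$$k\,\partial_ky_\pm=s_1y_\pm+(s_1-s_2)E_\pm[v_1Z-y_\pm].$$
Subtracting the two equations proves the formula, with
$$\Delta=E_+[v_1Z-y_+]+E_-[y_--v_1Z]>0.$$
By the envelope theorem, $\partial V/\partial\alpha_F=k_F$. A subsidy $\varepsilon$ thus changes $V'(k^*)$ by $-\varepsilon\,\partial_kk_F+O(\varepsilon^2)$, and convexity in $k$ gives the conclusion. ∎
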